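# The Exact Sample Cost of Byzantine Gradient Attacks over Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A poisoned user computes stochastic gradients correctly on a fabricated dataset, whereas a Byzantine user reports whatever it likes. The two threats are known to be equivalent in particular convex settings. We determine how they compare over all learning problems and all algorithms, when the cost is the number of samples per user and communication is unrestricted.

Consider $n$ users and let $L=\min(T,\log n)$. Any algorithm that tolerates a fraction $2\alpha$ of poisoned users with $T$ samples each can be made to tolerate a fraction $\alpha$ of Byzantine users with $O(T^2L/\alpha)$ samples each. The reduction is a black box, and assumes nothing about the loss, the goal or the heterogeneity of the data. We prove that this cost is optimal, already for a linear loss.

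For estimation from homogeneous data, the cost drops to $\Theta(TL)$. This holds for every such problem and in both directions, up to a constant factor in the error and a polynomial increase in the number of users. Heterogeneity alone restores a nearly quadratic cost.

## 1 Introduction

Learning systems collect data from users who may wish to mislead them. The theory of robust distributed learning usually lets such users send arbitrary gradients (Blanchard et al., 2017). In practice, an attacker may control the data on a device without controlling the code that runs there (Shejwalkar et al., 2022). It is therefore natural to ask how much the stronger threat model costs. Kairouz et al. (2021) list quantifying this gap among the open problems of federated learning.

Farhadkhani, Guerraoui, Hoang and Villemaud (2022) gave a first answer. For a family of convex personalized learning algorithms, they showed that the limit of a converging gradient attack can also be approached by data poisoning. Their theorem fixes the algorithm and compares limit points. A system designer, however, chooses the algorithm and has finitely many samples. The designer's question is this:

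*If a task can be solved despite data poisoning with $T$ samples per user, how many samples per user does it need despite Byzantine attacks?*

We answer this question up to constant factors.

**Contributions.** Let $n$ be the number of users, $\alpha$ the corrupted fraction, and $L=\min(T,\log n)$ at constant confidence.

Our main result is that the answer, in the worst case over all problems, is
$$\Theta\big(T^2L/\alpha\big).$$
For the upper bound (Theorem 1), we give a resampling step that turns every Byzantine attack into a data poisoning attack by twice as many users. It needs neither convexity nor convergence, and it keeps the number of users unchanged. The matching lower bound (Theorem 2) concerns the task of certifying that items were not planted by an attacker. It holds for every Byzantine-resilient algorithm, however many users it has. With exponentially many users, the gap between the two threats is thus cubic in $T$.

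We then identify a large class of problems with a much smaller gap. For every problem of estimating a target in some metric from homogeneous data, $T$ samples under poisoning are worth $\Theta(TL)$ samples under Byzantine attacks (Theorem 3). The rate does not depend on the problem.

Finally, we show that homogeneity is needed for this. With heterogeneous users, deciding one bit can have a gap of $T^{2-\eta}$ versus $T$, for any $\eta>0$ and with polynomially many users (Theorem 4).

**Related work.** Farhadkhani et al. (2024) compare the two threats for smooth Polyak–Łojasiewicz losses. The stochastic part of their lower bound treats the $T$ samples of a corrupted user as an arbitrary batch, as in the model of Qiao and Valiant (2018). Here that counts as Byzantine behavior, and we ask whether independent draws from a dataset can imitate it. Boudou et al. (2026) separate the threats through the stability of a specific aggregation rule. Bouaziz et al. (2025) imitate gradient attacks on neural networks experimentally. Cheu et al. (2021) prove a separation under local privacy constraints. To our knowledge, neither an optimal general reduction nor a polynomial separation against unconstrained algorithms was known.

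Blanc et al. (2022) and Blanc and Valiant (2025) prove that adaptive and oblivious adversaries are equivalent, given polynomially more data. Applied to batches, their results remove the attacker's knowledge of the honest samples, but corrupted batches remain arbitrary. Theorem 2 shows that adding users cannot close the remaining gap.

The quantity $T\min(T,\log n)$ appears in the estimation of a population of coin biases (Tian et al., 2017; Vinayak et al., 2019). A related gain is known under mean-shift contamination (see Diakonikolas et al., 2026). These are the closest precedents for Theorem 3, which covers arbitrary distributions and targets.

We borrow several ideas.

- Finite exchangeable laws are close to mixtures of product laws (Diaconis and Freedman, 1980), and are equal to signed mixtures (Kerns and Székely, 2006; Janson et al., 2016). Lemma 1 is a quantitative statement of this kind.
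- Its proof uses a polynomial in the inverse support size, as in quantum collision lower bounds (Aaronson and Shi, 2004; Zhandry, 2012), and quadratically spaced nodes, as in Špalek (2008).
- The defense in Theorem 2 is a classical analogue of the collision algorithm of Brassard et al. (1998).
- Theorem 3 uses the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012), and a divergence studied by Avital et al. (2026).

**Structure of the paper.** Section 2 defines the model. Section 3 states the general equivalence and its optimality. Section 4 treats estimation, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 A General Learning Framework

Data points lie in a finite set $\mathcal Z$ and outputs in a finite set $\Theta$. We write $b=1+\log|\mathcal Z|$. No bound depends on $|\Theta|$. Logarithms are natural, and $c,C$ denote positive universal constants that may change between occurrences.

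A *learning problem* is a family of instances. An instance consists of a set of acceptable outputs and a *population* $\Pi$, which is a distribution over distributions on $\mathcal Z$. Independently of the others, each honest user $u\in[n]$ draws a local distribution $P_u\sim\Pi$, and then a *batch* of $T$ samples with law $P_u^{\otimes T}$. The problem is *homogeneous* if every population is a point mass. Acceptability is arbitrary: it may express small risk, approximate stationarity of a neural network, or the absence of a backdoor.

### 2.1 The Two Threats

The attacker knows the instance and the algorithm. It first selects at most $\alpha n$ users, possibly at random. It then observes the local distributions and batches of all honest users, and acts in one of two ways.

- **$\alpha$-poisoning.** It assigns a distribution $R_u$ to each corrupted user. These users then independently draw batches from $R_u^{\otimes T}$. One may think of $R_u$ as uniform on a fabricated dataset.
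- **$\alpha$-Byzantine attack.** It chooses the batches of the corrupted users.

An algorithm maps the $n$ batches to an output, using private randomness. It *solves* the problem with failure probability $\delta$ if, for every instance and attack, its output is acceptable with probability at least $1-\delta$.

Throughout, $\alpha\le1/8$, $\delta\le1/20$ and $n\ge6\alpha^{-1}\log(1/\delta)$. Chernoff's bound then gives
$$\mathbb P[\mathrm{Bin}(n,\alpha/2)>\alpha n]\le\delta.\tag{1}$$
We set $L=\min\{T,\log(n/\delta)\}$.

### 2.2 Federated Gradient Descent

In a stochastic gradient protocol, the server sends a model $\theta_t$ in each of $T$ rounds. Each user draws a fresh sample $z$ and should return $\nabla\mathcal L(\theta_t,z)$.

Suppose that $z\mapsto\nabla\mathcal L(\theta_0,z)$ is injective for some $\theta_0$. This holds for logistic regression with an intercept, whose gradient at zero is $-y(x,1)/2$. Similar recovery results hold for networks with a fully connected, biased first layer (Geiping et al., 2020).

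Gradient protocols and batch algorithms then have the same power. The server can query $\theta_0$ in every round and decode the batches, replacing impossible gradients by a default sample. Conversely, it can simulate any protocol from the batches, and a forged batch induces a gradient attack. Without injectivity, our results apply whenever users may send their samples.

Poisoned users sample with replacement, as in the usual stochastic oracle. This matters: an attacker who fixes the exact sequence of samples is Byzantine in our terminology.

## 3 The Equivalence and Its Exact Cost

**Theorem 1 (Byzantine attacks reduce to data poisoning).** *There are an integer $M\le CT^2L/\alpha$ and an explicit randomized map $\rho:\mathcal Z^M\to\mathcal Z^T$ with the following property. Take any population and any $\alpha$-Byzantine attack on batches of size $M$, and apply $\rho$ independently to each batch. The joint law of the results is within total variation $2\delta$ of the law produced by some $2\alpha$-poisoning attack on batches of size $T$.*

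*Consequently, if an algorithm solves a problem under $2\alpha$-poisoning with $n$ users, $T$ samples and failure probability $\delta$, then composing it with $\rho$ solves the problem under $\alpha$-Byzantine attacks with $n$ users, $M$ samples and failure probability $3\delta$.*

To show optimality, consider the *certification problem*. There are $2k$ items, of which an unknown set $V$ of $k$ items is genuine. Honest samples are uniform on $V$. The server must output at least $0.9k$ items, all genuine.

This amounts to exactly minimizing the expectation of the linear loss $\mathcal L(\theta,z)=-\theta_z$ over $\{\theta\in[0,1]^{\mathcal Z}:\sum_z\theta_z=\lceil0.9k\rceil\}$. The gradient of this loss reveals the sample.

**Theorem 2 (The reduction is optimal).** *Let $\alpha\le10^{-3}$, $T\ge5$ and $n\ge(T/(\alpha\delta))^C$. For a suitable $k$, the certification problem can be solved under $2\alpha$-poisoning with $n$ users, $T$ samples and failure probability $\delta$. Under $\alpha$-Byzantine attacks with $M\le cT^2L/\alpha$ samples, no algorithm solves it with failure probability $1/2$, whatever the number of users.*

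### 3.1 From Byzantine Attacks to Data Poisoning

If the server resamples with replacement from each batch, then Byzantine users become poisoned users. Honest users, however, now show repeated samples. One cannot simply count these users as poisoned, because a batch conditioned on a repetition need not be a mixture of product laws. Resampling without replacement has the opposite defect: it preserves honest users but does not constrain Byzantine ones.

The next lemma reconciles the two. Let $S_m$ be the law of $T$ draws with replacement from a uniformly random $m$-subset of $[M]$. Let $S_\infty$ be the law of $T$ draws without replacement from $[M]$.

**Lemma 1 (Signed resampling).** *Let $1\le\ell\le T$ be an integer, $K=8T^2\ell$ and $M\ge2K$. Put $m_0=M$ and $m_j=\lfloor K/j^2\rfloor$ for $1\le j\le\ell$. There are real weights $w_0,\dots,w_\ell$ with sum $1$ and negative mass $\beta=\sum_jw_j^-\le21K/M$ such that*
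$$\Big\|S_\infty-\sum_jw_jS_{m_j}\Big\|_1\le(1+2\beta)2^{-\ell}.$$
*If $\ell=T$, the left-hand side is zero.*

Moving the negative terms to the other side gives
$$\sum_jw_j^+S_{m_j}\approx S_\infty+\sum_jw_j^-S_{m_j}.$$
The server resamples according to the left side, normalized. Read on the left, this makes every Byzantine user a poisoned user. Read on the right, it leaves an honest user honest, except with probability at most $\beta$, in which case that user becomes poisoned. Appendix A gives the details.

### 3.2 A Defense That Byzantine Users Can Evade

To make a planted item look genuine, a few users must report it very often. Under poisoning, this forces them to repeat it within their batches. To conceal the repetitions, they must repeat many genuine items too. The next lemma lets the server limit how much repetition each user contributes.

**Lemma 2 (Bounding repetitions).** *Let $1\le\ell\le t$ be integers, $D=\lceil\sqrt{t\ell}\,\rceil$ and $K=tD^2$. There are weights $W_z(R)\in[0,1]$, defined for each item $z$ and distribution $R$, such that:*

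1. *$W_z(R)$ has an unbiased estimator from $3t$ samples of $R$, bounded in absolute value by $(t+1)^2e^{2\ell}$;*
2. *$\sum_zW_z(R)R(z)^2\le2/K$ for every $R$;*
3. *$W_z(P)\ge3/4$ whenever $P$ is uniform on at least $20K$ items.*

*Sketch of proof of Theorem 2.* A planted item with weighted frequency of order $1/k$ has weighted repetition rate $\Omega(1/(\alpha k^2))$. Over all items, poisoned users contribute only $O(\alpha/K)$. They therefore cannot disguise many items when $K\ge C\alpha^2k$. Byzantine users need not repeat anything, and can hide a planted item unless $M=\Omega(\alpha k)$. See Appendix B. ∎

## 4 A Sharper Equivalence for Estimation

An *estimation problem* is a homogeneous problem given by a class $\mathcal P$ of distributions, a target map $\theta^*:\mathcal P\to\Theta$ and a pseudometric $d$ on $\Theta$. An output $\theta$ is acceptable at accuracy $\varepsilon$ if $d(\theta,\theta^*(P))\le\varepsilon$. Examples include parameter recovery, density estimation, hypothesis testing, and learning a neural network in a fixed function norm.

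**Theorem 3 (One exchange rate for all estimation problems).** *Consider any estimation problem.*

**(a)** *Suppose it is solvable under $\alpha$-poisoning with $n$ users, $T$ samples, accuracy $\varepsilon$ and failure probability $\delta$. Then it is solvable under $\alpha$-Byzantine attacks with $\lceil CTL\rceil$ samples, accuracy $4\varepsilon$ and failure probability $12\delta$, for any number of users $n'\ge(nTb/\delta)^C$.*

**(b)** *Let $1\le\ell\le T$ be an integer. Suppose it is solvable under $\alpha$-Byzantine attacks with $n$ users, $T\ell$ samples, accuracy $\varepsilon$ and failure probability $\delta$. Then it is solvable under $\alpha$-poisoning with $\lceil CT\rceil$ samples, accuracy $4\varepsilon$ and failure probability $12\delta$, for any number of users $n'\ge(nTbe^{\ell}/\delta)^C$.*

Taking $\ell=\lfloor L\rfloor$ makes (b) a converse to (a) with polynomially many users. Taking $\ell=T$ describes the limit of unboundedly many users. There, up to the stated constants, the batch size needed under poisoning is the square root of the Byzantine one, for every estimation problem.

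### 4.1 Proof Sketch

Call a law on batches *admissible* if a corrupted user can produce it. Under Byzantine attacks, every law is admissible. Under poisoning, the admissible laws are the mixtures of laws $R^{\otimes T}$.

**Definition 1.** Fix a threat and a batch size $T$. Distributions $P,Q$ are *confusable* if there are admissible laws $\mu,\mu'$ with
$$\mathrm{TV}\Big(\big(1-\tfrac\alpha2\big)P^{\otimes T}+\tfrac\alpha2\mu,\ \big(1-\tfrac\alpha2\big)Q^{\otimes T}+\tfrac\alpha2\mu'\Big)\le\delta/n.$$
For $B\ge1$, a *$B$-test* is a function $H:\mathcal Z^T\to[-B,B]$ whose mean under every admissible law lies in $[0,1]$. The pair is *$B$-separated* if some $B$-test has means under $P^{\otimes T}$ and $Q^{\otimes T}$ that differ by more than $3\alpha$.

Under poisoning, a test may take large values, provided that they cancel in expectation. This is the source of the gain.

Both threats are governed by one quantity. Let $\mathbb E_0$ denote expectation under $P_0=(P+Q)/2$, let $g=(P-Q)/(P+Q)$ on the support of $P_0$, and set
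$$\Psi_\eta=\mathbb E_0\min\{|g|/\eta,\ g^2/\eta^2\},\qquad\Psi=\Psi_\alpha.$$

**Lemma 3 (Byzantine pairs).** *Under Byzantine attacks with $M$ samples, $P$ and $Q$ are confusable if $M\Psi\le1/18$, and $1$-separated if $M\ge C\max\{1,1/\Psi\}$.*

Lemma 3 is essentially known (Avital et al., 2026). Its counterpart for poisoning is the main new step.

**Lemma 4 (Poisoning pairs).** *Under poisoning:*

**(a)** *if $TL\Psi\le c$, then $P$ and $Q$ are confusable with $T$ samples;*

**(b)** *if $T\ell\Psi\ge1/18$ with $1\le\ell\le T$, then they are $(2Te^\ell)^C$-separated with $\lceil CT\rceil$ samples.*

*Sketch of proof.* When $\sqrt R$ moves along a great circle, $R^{\otimes T}$ is close to a trigonometric polynomial of degree $O(\sqrt{TL})$. Bernstein's inequality and duality then give the attack. For (b), we simulate noisy observations of the square roots of a few probabilities, and remove the noise at frequencies up to $O(\sqrt\ell)$. ∎

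It remains to pass from pairs to problems, without paying for the size of $\mathcal P$.

**Lemma 5 (Transfer).** *Suppose every pair of distributions on $\mathcal Z$ is confusable under a first threat with $T_0$ samples, or $B$-separated under a second threat with $m$ samples. Suppose an estimation problem is solvable under the first threat with $n$ users, $T_0$ samples, accuracy $\varepsilon$ and failure probability $\delta$. Then it is solvable under the second with $m$ samples, accuracy $4\varepsilon$ and failure probability $12\delta$, for any number of users $n'\ge(nT_0mbB/\delta)^C$.*

These lemmas are proved in Appendix C.

*Proof of Theorem 3.* For (a), each pair either satisfies Lemma 4(a), or is $1$-separated with $\lceil CTL\rceil$ samples by Lemma 3. For (b), each pair is either confusable with $T\ell$ samples by Lemma 3, or satisfies Lemma 4(b). Apply Lemma 5 in both cases. ∎

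### 4.2 The Case of Heterogeneous Users

The certification problem is homogeneous, so Theorem 3 does not extend to arbitrary goals. Nor does it extend to heterogeneous users, even for the simplest metric goal.

**Theorem 4 (Heterogeneity widens the gap).** *For every odd $r\ge5$, there is $\alpha_r>0$ such that, for all large $k$, two populations exist with the following properties. Under $\alpha_r$-poisoning, they can be distinguished with $\lfloor\sqrt k\rfloor+r$ samples, $O_r(k^r\log(1/\delta))$ users and failure probability $\delta$. Under $\alpha_r$-Byzantine attacks with at most $k^{1-2/r}$ samples, they cannot be distinguished with failure probability $0.4$, whatever the number of users.*

The gap is $T$ versus order $T^{2-4/r}$. The proof is in Appendix D.

## 5 Conclusion

Whatever can be learned despite data poisoning can be learned despite Byzantine attacks by half as many users. In the worst case, the batch size grows from $T$ to $\Theta(T^2L/\alpha)$. For each homogeneous estimation problem, it grows to $\Theta(TL)$. Read in the other direction, Theorem 1 turns every Byzantine impossibility result in this framework into one for data poisoning.

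We have counted samples, not communication or computation. The constructions behind Theorems 1 and 2 are explicit. Theorem 3 uses a minimax argument, and we do not know whether it has a computationally efficient version.

# Appendix

## A Proof of the Equivalence

### A.1 Proof of Lemma 1

**A polynomial family.** Generate the $T$ indices of $S_m$ one at a time, and put $y=1/m$. Suppose $a$ distinct indices have appeared so far. Each of them is repeated with probability $y$. With the remaining probability $1-ay$, the next index is uniform among the $M-a$ unused ones.

For any real $y$, the products of these transition weights define a signed measure $S(y)$ on $[M]^T$. It is a polynomial in $y$ of degree less than $T$, with $S(1/m)=S_m$ and $S(0)=S_\infty$.

The $t$-th transition is a probability kernel plus $y$ times a signed kernel of norm at most $2(t-1)$. Since $\sum_t2(t-1)\le T^2$, the coefficient of $y^i$ in $S(y)$ has $\ell_1$ norm at most $T^{2i}/i!$.

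Every node $y_j=1/m_j$ satisfies $y_j\le1/\lfloor8T^2/\ell\rfloor\le\ell/(7T^2)$. At these nodes, the terms of degree greater than $\ell$ have total norm at most
$$\sum_{i>\ell}\frac{(\ell/7)^i}{i!}\le\sum_{i>\ell}(e/7)^i\le2^{-\ell}.$$
They vanish when $\ell=T$.

Take the Lagrange weights for evaluation at zero,
$$w_j=\prod_{0\le i\le\ell,\ i\ne j}\frac{y_i}{y_i-y_j}=\prod_{0\le i\le\ell,\ i\ne j}\frac{m_j}{m_j-m_i}.$$
The estimate below shows that the nodes are distinct. These weights reproduce polynomials of degree at most $\ell$. Hence they sum to one, $\sum_j|w_j|=1+2\beta$, and the claimed error bound follows.

**The negative mass.** We have $w_0>0$. For distinct $i,j\in[\ell]$, put
$$\epsilon_{ij}=\frac{i^2j^2}{K|i^2-j^2|}\le\frac{j^2}{8\ell^2|i-j|}\le\frac18,$$
where we used $K\ge8\ell^3$. Rounding changes $|K/i^2-K/j^2|=1/\epsilon_{ij}$ by less than one. Therefore
$$\frac{m_j}{|m_j-m_i|}\le\frac{i^2}{|i^2-j^2|}\cdot\frac1{1-\epsilon_{ij}}.$$
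The function $(1+\log x)/x^2$ decreases on $[1,\infty)$, so
$$\sum_{i\in[\ell]\setminus\{j\}}\epsilon_{ij}\le\frac{j^2(1+\log\ell)}{4\ell^2}\le\frac{1+\log j}4.$$
It follows that $\prod_i(1-\epsilon_{ij})^{-1}\le\exp(2\sum_i\epsilon_{ij})\le2\sqrt j$. Moreover,
$$\prod_{i\in[\ell]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2(\ell!)^2}{(\ell-j)!(\ell+j)!}\le2.$$
The factor with $i=0$ has absolute value $m_j/(M-m_j)\le2K/(j^2M)$. Thus $|w_j|\le8K/(Mj^{3/2})$ for $j\ge1$, and summing gives $\beta\le21K/M$. ∎

### A.2 Proof of Theorem 1

Take $\ell=\min\{T,\lceil\log_2(n/\delta)\rceil\}$ and $M=\lceil336T^2\ell/\alpha\rceil$, so that $\beta\le\alpha/2$.

The map $\rho$ chooses $j$ with probability $w_j^+/(1+\beta)$, draws an index sequence from $S_{m_j}$, and returns the corresponding entries of the batch. By Lemma 1, the law of this index sequence is within total variation $\delta/n$ of
$$S'=\frac1{1+\beta}\Big(S_\infty+\sum_jw_j^-S_{m_j}\Big).$$
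Index sequences are independent of the batches. Using $S'$ for all honest users therefore changes the joint law by at most $\delta$. In this modified process, call an honest user *clean* if it uses the component $S_\infty$, and *recruited* otherwise. These labels are independent of each other and of the data.

A poisoning attacker simulates the modified process as follows.

1. It draws the Byzantine set and the labels. If more than $\alpha n$ users are recruited, it gives up and corrupts nobody. By (1), this has probability at most $\delta$. Otherwise it corrupts the Byzantine and the recruited users, at most $2\alpha n$ in total.
2. For each clean user $u$, it places the $T$ observed samples at uniformly random distinct positions of $[M]$, and fills the other positions with fresh draws from $P_u$. For each recruited user, it generates a local distribution and a batch of size $M$ itself.
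3. It passes these data to the Byzantine attack, which returns the remaining batches of size $M$.
4. For each corrupted user, it draws $j$ proportionally to $w_j^+$ if the user is Byzantine, and to $w_j^-$ if the user is recruited. The user's dataset consists of the entries at a uniformly random set of $m_j$ positions of its batch.

Step 2 produces the correct joint law of the large batches and the clean subsamples. In step 4, independent uniform draws from the dataset have index law exactly $S_{m_j}$. The simulation thus agrees with the modified process unless the attacker gives up, and the total error is at most $2\delta$. ∎

## B Proof of Optimality

### B.1 Proof of Lemma 2

We use Lemma 4.4 of Vinayak et al. (2019), which bounds the Bernstein coefficients of Chebyshev polynomials. It can be stated as follows. *For integers $0\le m<t$, there is a function of a $\mathrm{Bin}(t,s)$ variable, bounded in absolute value by $(t+1)e^{m^2/t}$, whose mean is $\cos(2m\varphi)$ for every $s=\sin^2\varphi\in[0,1]$.*

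Consider the Fejér polynomial
$$\psi(s)=\Big(\frac{\sin D\varphi}{D\sin\varphi}\Big)^2=\frac1D\sum_{|m|<D}\Big(1-\frac{|m|}D\Big)\cos(2m\varphi),\qquad s=\sin^2\varphi.$$
The coefficients are nonnegative and sum to one. Since $D\le t$ and $(D-1)^2\le t\ell$, the value $\psi(s)$ has an unbiased estimator from $t$ trials, bounded by $(t+1)e^\ell$. The first expression for $\psi$, and the inequality $1-\cos(2m\varphi)\le2m^2s$, give
$$0\le\psi(s)\le\min\{1,1/(D^2s)\},\qquad\psi(s)\ge1-2D^2s.\tag{2}$$

For independent $z_1,\dots,z_t\sim R$, define
$$W_z(R)=\psi(R(z))\cdot\mathbb E\Big[\mathbf 1\{z_1,\dots,z_t\text{ are distinct}\}\ \psi\big(R(\{z_1,\dots,z_t\})\big)\Big].$$
Use $t$ samples as $z_1,\dots,z_t$, and $t$ fresh samples for each occurrence of $\psi$. This proves the first claim.

For the second, put $q(z)=\min\{1,D^2R(z)\}$ and draw one more sample $z_0\sim R$. By (2), $R(z)\psi(R(z))\le q(z)/D^2$. When $z_1,\dots,z_t$ are distinct, (2) also gives
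$$\psi\big(R(\{z_1,\dots,z_t\})\big)\le\frac2{1+\sum_{i=1}^tq(z_i)}\le\frac2{\sum_{i=0}^tq(z_i)}.$$
By exchangeability,
$$\sum_zW_z(R)R(z)^2\le\frac2{D^2}\,\mathbb E\frac{q(z_0)}{\sum_{i=0}^tq(z_i)}=\frac2{D^2(t+1)}\le\frac2K.$$

Finally, let $P$ be uniform on $k\ge20K$ items. Since $t^2\le K$, the birthday bound and (2) give
$$W_z(P)\ge1-\frac{t^2}{2k}-\frac{2tD^2}k-\frac{2D^2}k\ge1-\frac{4.5K}k\ge\frac34.\qquad∎$$

### B.2 Proof of Theorem 2

Set $t=\lfloor(T-2)/3\rfloor$ and $\ell=\min\{t,\lfloor(\log n)/8\rfloor\}$, and take $K$ from Lemma 2. The assumptions give $K\ge t^2\ell\ge cT^2L$. Put $a=2\alpha\le1/500$ and
$$k=\lfloor K/(1000a^2)\rfloor\ge250K.$$

**The algorithm under poisoning.** Let $R_u$ be the distribution sampled by user $u$, whether honest or not. Define
$$f_z=\frac1n\sum_uW_z(R_u)R_u(z),\qquad h_z=\frac1n\sum_uW_z(R_u)R_u(z)^2.$$
Each summand has an unbiased estimator from $3t+2\le T$ samples, bounded by $(t+1)^2e^{2\ell}$.

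Apply Hoeffding's inequality to the honest users, and separately to the poisoned users conditionally on the attacker's choices. With probability at least $1-\delta$, all the resulting estimates $\hat f_z,\hat h_z$ have error at most $1/(100k^2)$, provided that $n\ge C(kt)^4e^{4\ell}\log(k/\delta)$. This holds for a large enough constant in the theorem, since $e^{4\ell}\le\sqrt n$ and $k\le T^3/\alpha^2$.

The algorithm outputs
$$\Big\{z:\ \hat f_z\ge\frac1{3k}\ \text{ and }\ \hat h_z\le\frac1{20ak^2}\Big\}.$$

Let $z\notin V$. Only poisoned users contribute to $f_z$, so Cauchy–Schwarz gives $f_z^2\le ah_z$. If $z$ passes the first test, then $f_z\ge1/(4k)$ and $h_z\ge1/(16ak^2)$. It therefore fails the second test.

Let $z\in V$. Then $f_z\ge3(1-a)/(4k)$, so $z$ passes the first test. If it fails the second, then $h_z\ge1/(25ak^2)$. Lemma 2 gives $\sum_zh_z\le1/k+2a/K$. Hence the number of rejected genuine items is at most
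$$25ak+50a^2k^2/K\le0.1k.$$

**The Byzantine attack.** Let $U$ be uniform on a fixed set of $k+1$ items. Let $V$ be this set with a uniformly random item $i$ removed. Suppose that $M\le\alpha k/4$, and let $p\le\alpha/4$ be the probability that a batch from $U^{\otimes M}$ contains $i$.

Corrupt each user independently with probability $p$, and give it a batch from $U^{\otimes M}$ conditioned on containing $i$. Honest batches have law $U^{\otimes M}$ conditioned on not containing $i$. All batches are therefore independent with law $U^{\otimes M}$, whatever the value of $i$.

An acceptable output contains at least $0.9k$ of the $k+1$ items and avoids $i$. Its probability is thus at most $(0.1k+1)/(k+1)<1/4$. The attacker gives up if it would exceed its budget, which has probability at most $1/4$ by Markov's inequality, for any number of users. The success probability is less than $1/2$. Since $\alpha k/4\ge cT^2L/\alpha$, the theorem follows. ∎

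## C Proofs for Estimation

We use two observations throughout.

**Padding.** Suppose that $\|P^{\otimes T}-Q^{\otimes T}-(\sigma_+-\sigma_-)\|_1\le2\delta/n$, where $\sigma_\pm$ are nonnegative combinations of admissible laws with equal mass at most $\alpha/2$. Then $P$ and $Q$ are confusable. Indeed, add a common admissible measure to bring both masses to $\alpha/(2-\alpha)$, and multiply $P^{\otimes T}+\sigma_-$ and $Q^{\otimes T}+\sigma_+$ by $1-\alpha/2$. This is the standard argument for Huber contamination (see Chen et al., 2018).

**Decomposition.** We have $P=P_0(1+g)$, $Q=P_0(1-g)$ and $\mathbb E_0g=0$. Set
$$v=g\mathbf 1_{|g|\le\alpha}-\mathbb E_0[g\mathbf 1_{|g|\le\alpha}],\qquad P'=P_0(1+v),\qquad Q'=P_0(1-v).$$
As $|v|\le2\alpha$, both $P'$ and $Q'$ are distributions. Since $|\mathbb E_0[g\mathbf 1_{|g|\le\alpha}]|\le\mathbb E_0[|g|\mathbf 1_{|g|>\alpha}]\le\alpha\Psi$, we obtain
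$$\mathrm{TV}(P,P')\le\alpha\Psi,\qquad\mathrm{TV}(Q,Q')\le\alpha\Psi,\qquad\mathbb E_0v^2\le\alpha^2\Psi.\tag{3}$$

### C.1 Proof of Lemma 3

Both $P'$ and $Q'$ have Kullback–Leibler divergence at most $\mathbb E_0v^2$ from $P_0$. By (3) and Pinsker's inequality,
$$\mathrm{TV}(P^{\otimes M},Q^{\otimes M})\le2\alpha M\Psi+\alpha\sqrt{2M\Psi}.\tag{4}$$
If $M\Psi\le1/18$, this is less than $\alpha/2$, and padding applies.

For the converse we use Corollary 3.3 of Avital et al. (2026): *for $P\ne Q$ and $0<\eta\le1/2$, the least $M$ with $\mathrm{TV}(P^{\otimes M},Q^{\otimes M})\ge\eta$ is within a universal factor of $\max\{1,1/\Psi_\eta\}$.* Take $\eta=4\alpha$, note that $\Psi_{4\alpha}\ge\Psi/16$, and use an indicator function as the test. ∎

### C.2 Proof of Lemma 4(a)

Let $N=\min\{T,\lceil\sqrt{4T\log(16n/\delta)}\,\rceil\}$. Then $N^2\le CTL$, so we may assume that $N^2\Psi\le1/100$.

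**Approximation on a great circle.** Let $e_0,e_1$ be real orthonormal vectors indexed by a finite set, and put $x_\tau=e_0\cos\tau+e_1\sin\tau$. The coordinatewise square $R_\tau=x_\tau^2$ is a distribution.

Write $x_\tau=e^{i\tau}a+e^{-i\tau}\bar a$, where $a=(e_0-ie_1)/2$. The vectors $a$ and $\bar a$ are orthogonal, with squared norm $1/2$. Thus $x_\tau^{\otimes T}$ is a sum of $2^T$ orthogonal terms of squared norm $2^{-T}$, whose frequencies are sums of $T$ signs.

Discard the terms whose frequency exceeds $N$ in absolute value. By Hoeffding's inequality, the discarded vector has norm $\zeta\le\sqrt2e^{-N^2/(4T)}$, and $\zeta=0$ if $N=T$. In both cases $11\zeta\le\delta/n$.

The remaining vector is real and has norm at most one. By Cauchy–Schwarz, its coordinatewise square is within $\ell_1$ distance $2\zeta$ of $R_\tau^{\otimes T}$. So, uniformly in $\tau$, the law $R_\tau^{\otimes T}$ is within $2\zeta$ of a vector-valued trigonometric polynomial of degree at most $2N$.

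**Duality.** For a real trigonometric polynomial $p$ of degree at most $2N$, Bernstein's inequality $\|p'\|_\infty\le2N\|p\|_\infty$ gives, for $\tau\ge0$,
$$|p(\tau)-p(0)|\le2N\tau\|p\|_\infty,\qquad\Big|\frac{p(\tau)+p(-\tau)}2-p(0)\Big|\le2N^2\tau^2\|p\|_\infty.\tag{5}$$
By the Hahn–Banach and Riesz theorems, these two functionals are integrals against signed measures on the circle, of total variation at most $2N\tau$ and $2N^2\tau^2$. Both measures have total mass zero, since the functionals vanish on constants. We apply these representations coordinatewise to the approximating polynomials.

**From $P'$ to $Q'$.** We have $\|\sqrt{P'}-\sqrt{Q'}\|_2^2\le2\mathbb E_0v^2\le2\alpha^2\Psi$. The angle between these unit vectors is therefore at most $(\pi/2)\alpha\sqrt{2\Psi}$. On a great circle through them, the first functional in (5) represents $P'^{\otimes T}-Q'^{\otimes T}$, up to the approximation error, as a signed mixture of product laws. Its total variation is at most $5N\alpha\sqrt\Psi$.

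**From $P$ to $P'$.** Let $\eta=\mathrm{TV}(P,P')\le\alpha\Psi$. Write $P=(1-\eta)G+\eta A$ and $P'=(1-\eta)G+\eta A'$ for distributions $G,A,A'$.

Place $e_0=\sqrt G$ and $e_1=\sqrt A$ on two disjoint copies of $\mathcal Z$, and then identify the copies. This does not increase $\ell_1$ errors, and gives $R_\tau=G\cos^2\tau+A\sin^2\tau$. For $\tau=\arcsin\sqrt\eta\le(\pi/2)\sqrt\eta$, we have $R_\tau=R_{-\tau}=P$.

The second functional in (5) thus represents $P^{\otimes T}-G^{\otimes T}$ with total variation at most $5N^2\alpha\Psi$. The same holds for $P'^{\otimes T}-G^{\otimes T}$, and for the two corresponding differences between $Q$ and $Q'$.

**Conclusion.** Combining the five differences represents $P^{\otimes T}-Q^{\otimes T}$ by a signed mixture of product laws, with mass zero and total variation at most
$$5N\alpha\sqrt\Psi+20N^2\alpha\Psi\le\alpha.$$
Its positive and negative parts have equal mass, at most $\alpha/2$. The ten endpoints and the mixture contribute an $\ell_1$ error of at most $(10+\alpha)2\zeta\le2\delta/n$. Padding completes the proof. ∎

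### C.3 Proof of Lemma 4(b)

We first construct a test whose two means differ by at least $c\alpha$, and then amplify it. If $\Psi\ge1$, then $\mathrm{TV}(P,Q)=\mathbb E_0|g|\ge\alpha$, and an indicator of one sample gives this first test. Assume now that $\Psi<1$.

**Bins.** Let $J$ be the least integer with $4^J\ge36T\ell$. For each sign of $g$, form a bin $\{|g|>\alpha\}$ at level $j=0$, and bins $\{\alpha2^{-j}<|g|\le\alpha2^{1-j}\}$ at levels $1\le j\le J$. For a nonempty bin $Z_x$ at level $j=j(x)$, put
$$d_x=|P(Z_x)-Q(Z_x)|,\qquad s_x=P(Z_x)+Q(Z_x).$$
Then $d_x/s_x\ge\alpha2^{-j}$.

The bin contributes at most $2^{-j}d_x/\alpha$ to $\Psi$. The points outside the bins contribute at most $4^{-J}$. Hence $\sum_x2^{-j(x)}d_x/\alpha\ge1/(36T\ell)$. Let $\pi_x$ be proportional to these summands, with $\sum_x\pi_x=1$. We get
$$d_x\ge\frac{2^j\alpha\pi_x}{36T\ell},\qquad\frac{d_x^2}{s_x}\ge\frac{\alpha^2\pi_x}{36T\ell}.\tag{6}$$

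**Frequencies.** Define $\tau_x(R)=\sqrt{2TR(Z_x)}$ and $\Omega_x^2=\ell(\pi_x+2^{-j})$, so that $\sum_x\Omega_x^2\le5\ell$. Let $a_\pm=|\tau_x(P)\pm\tau_x(Q)|/2$. Then $a_+a_-=Td_x/2$ and $a_+\le\sqrt{Ts_x}$. By (6),
$$\Omega_xa_-\ge\alpha\pi_x/12,\qquad\Omega_x^2a_+a_-\ge\alpha\pi_x/72.$$

Recall that $|\sin y|\ge(2/\pi)\,\mathrm{dist}(y,\pi\mathbb Z)$. For $\omega$ uniform on $[0,\Omega]$, this implies that $|\sin\omega a|\ge\min\{1,\Omega a\}/10$ with probability greater than $1/2$. Some $\omega_x\in[0,\Omega_x]$ therefore satisfies this for both $a_+$ and $a_-$. For that frequency,
$$\begin{aligned}\big|\cos(\omega_x\tau_x(P))-\cos(\omega_x\tau_x(Q))\big|&=2|\sin(\omega_xa_+)\sin(\omega_xa_-)|\\&\ge\tfrac1{50}\min\{1,\ \Omega_xa_-,\ \Omega_x^2a_+a_-\}\ \ge\ 2\sigma\pi_x,\end{aligned}$$
where $\sigma=\alpha/7200$. We can thus choose $|\kappa_x|\le1/2$ such that
$$q_x(R)=\kappa_x\big(\cos(\omega_x\tau_x(R))-\cos(\omega_x\tau_x(P))\big)$$
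satisfies $q_x(Q)=\sigma\pi_x$. Also $q_x(P)=0$, and $|q_x(R)|\le1$ for all $R$.

**A bounded function.** Set
$$F(R)=\operatorname{Im}\prod_x\big(1+iq_x(R)-q_x(R)^2\big).$$
Each factor has squared modulus $1-q_x^2+q_x^4\le1$, so $|F(R)|\le1$ for every $R$. We have $F(P)=0$. Expanding the product gives
$$F(Q)\ge\sigma-(e^{2\sigma}-1-2\sigma)\ge\sigma/2.$$

**An unbiased estimator.** Draw $N\sim\mathrm{Poisson}(T)$ samples from $R$. The bin counts $N_x$ are independent Poisson variables with means $\tau_x(R)^2/2$. Given the counts, draw independent $Y_x\ge0$ with $Y_x^2\sim\chi^2_{2N_x+1}$.

By the Poisson mixture representation of the noncentral $\chi^2$ law, $Y_x$ is distributed as $|\tau_x(R)+\xi|$ with $\xi$ standard normal. Hence, for all $\omega$,
$$\mathbb E\big[e^{\omega^2/2}\cos(\omega Y_x)\big]=\cos(\omega\tau_x(R)).$$
Each factor in $F$ is a combination of $1$, $\cos(\omega_x\tau_x)$ and $\cos(2\omega_x\tau_x)$, whose coefficients have total modulus at most $3$. Substitute the estimators above, multiply over the independent bins, and take the imaginary part. This gives an unbiased estimator of $F(R)$, bounded by
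$$B_0=3^{2J+2}e^{10\ell}\le(2Te^\ell)^C.$$

**Truncation.** Return zero when $N>C_1T$. This changes the mean by at most $B_0\,\mathbb P[N>C_1T]$ for every $R$.

As $\Psi<1$, inequality (4) gives $\mathrm{TV}(P^{\otimes N},Q^{\otimes N})\le4\alpha N$. The difference between the means at $P$ and at $Q$ therefore changes by at most $8\alpha B_0\,\mathbb E[N\mathbf 1_{N>C_1T}]$.

Now $B_0\le e^{CT}$, and $\mathbb E[N\mathbf 1_{N>C_1T}]\le e^{-C_1T}\mathbb Ee^{2N}\le e^{(7-C_1)T}$. For a large constant $C_1$, all means lie in $[-2,2]$ and the gap is at least $\sigma/4$. Average over the auxiliary randomness and map $[-2,2]$ affinely to $[0,1]$. The result is a test $H$ on $O(T)$ samples with gap at least $c\alpha$.

**Amplification.** Let $h$ be the midpoint of the means of $H$ at $P$ and $Q$. The test $(H+1-h)/2$ has means $1/2\pm y$ at these two distributions, where $y\ge c\alpha/4$.

Evaluate it on $r$ disjoint blocks, with $r$ odd, and apply the multilinear extension of the majority function. Under any $R$, the mean of the result is the probability that a majority of $r$ independent coins show heads. It thus lies in $[0,1]$.

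The new gap is $G_r(y)=2\,\mathbb P[\mathrm{Bin}(r,1/2+y)>r/2]-1$. The derivative of $G_r$ is proportional to $(1/4-y^2)^{(r-1)/2}$. So $G_r$ is increasing and concave on $[0,1/2]$, with $G_r(0)=0$. For a large enough constant $r$,
$$G_r(y)\ge4\alpha\,G_r(c/16)>3\alpha.$$
The final test uses $O(T)$ samples and is bounded by $(2Te^\ell)^C$. ∎

### C.4 Proof of Lemma 5

The server has finitely many deterministic strategies. By the minimax theorem, it suffices to achieve average failure probability $12\delta$ against each finitely supported prior on pairs consisting of $P\in\mathcal P$ and a deterministic attack. Fix such a prior, and set
$$\gamma=\frac{\alpha\delta}{15B},\qquad K=\max\{m,2nT_0\},\qquad I=\lceil K^2b/\gamma^2\rceil,\qquad J=\lceil Ib/\gamma^2\rceil.$$
Since $1/\alpha\le n$, the assumption on $n'$ ensures that $n'\ge11Jmb/\gamma^2$.

**The algorithm.** Order the users uniformly at random, and call their batches $Y_1,Y_2,\dots$. Choose $j$ uniformly in $\{0,\dots,J-1\}$, and let $Y=(Y_1,\dots,Y_j)$. Draw $P'$ from the posterior law of $P$ given $Y$, and output $\theta^*(P')$.

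For the analysis only, choose $i$ uniformly in $\{0,\dots,I-1\}$. Let $s$ consist of $i$ fresh samples from $P$, and let $s'$ consist of $i$ fresh samples from $P'$. All conditioning below includes $i$ and $j$. Given $Y$, the pairs $(P,s)$ and $(P',s')$ are independent and identically distributed.

Put $\bar P=\mathbb E[P\mid Y,s]$ and $\bar P'=\mathbb E[P'\mid Y,s']$. We will show that these two distributions are usually confusable.

**Step 1: the posterior looks like a single distribution.** Let
$$e_1=\mathrm{TV}\big(\mathbb E[P^{\otimes K}\mid Y,s],\ \bar P^{\otimes K}\big).$$
Let $h_a$ be the entropy of a fresh sample from $P$, conditional on $Y$ and on $a$ earlier fresh samples. The sequence $h_a$ is nonincreasing and lies in $[0,b]$.

For fixed $i$, the expected Kullback–Leibler divergence between the two laws defining $e_1$ is
$$Kh_i-\sum_{a=0}^{K-1}h_{i+a}\le K(h_i-h_{i+K}).$$
Its average over $i$ is at most $K^2b/I$. Pinsker's inequality gives $\mathbb Ee_1\le\gamma$.

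**Step 2: the fresh samples reveal little about the next batch.** Let $\mu_Y=\mathrm{law}(Y_{j+1}\mid Y)$ and $e_2=\mathrm{TV}(\mathrm{law}(Y_{j+1}\mid Y,s),\mu_Y)$. By the chain rule for mutual information,
$$\sum_{j<J}\mathrm I(s;Y_{j+1}\mid Y_1,\dots,Y_j)\le\mathrm H(s)\le Ib.$$
Hence $\mathbb Ee_2\le\gamma$.

**Step 3: the next batch is nearly honest.** For a signed measure $\nu$ on $\mathcal Z^m$, let $\|\nu\|_*=\sup_H|\int H\,d\nu|$, where $H$ ranges over the $B$-tests of the second threat. This is a seminorm. Two laws are at distance at most $2B$ times their total variation distance, and two admissible laws are at distance at most $1$.

Let $\Lambda$ consist of $P$, the attack, and the identities of the first $j$ users. Write $X_u$ for the batch of user $u$. Then $\mathrm{law}(Y_{j+1}\mid\Lambda,Y)$ is the average of $\mathrm{law}(X_u\mid\Lambda,Y)$ over the $n'-j$ remaining users.

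At most a fraction $\alpha n'/(n'-J)\le1.1\alpha$ of them are corrupted, and their conditional laws are admissible. Under poisoning, this is because $X_u$ has a product law conditionally on $\Lambda$ and all other batches.

Given $\Lambda$, the remaining honest batches are independent with law $P^{\otimes m}$. So $\sum_u\mathrm I(X_u;Y\mid\Lambda)\le\mathrm H(Y\mid\Lambda)\le Jmb$, where the sum is over these users. Pinsker's inequality yields
$$\big\|\mathrm{law}(Y_{j+1}\mid\Lambda,Y)-P^{\otimes m}\big\|_*\le1.1\alpha+2Be_3$$
for a nonnegative variable $e_3$ with $\mathbb Ee_3\le\sqrt{Jmb/(2(n'-J))}\le\gamma$.

Given $P$, the samples $s$ are independent of $\Lambda$ and of the batches. Averaging the last inequality conditionally on $(Y,s)$, and using $K\ge m$, gives
$$\|\bar P^{\otimes m}-\mu_Y\|_*\le1.1\alpha+2B\big(e_1+e_2+\mathbb E[e_3\mid Y,s]\big).$$
The last term has expectation at most $0.4\alpha\delta$. So the left side is at most $1.5\alpha$, except with probability $\delta$. The same holds for $\bar P'$.

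With probability at least $1-2\delta$, the pair $\bar P,\bar P'$ is therefore not $B$-separated. It is then confusable under the first threat.

**Step 4: the targets are close.** Condition on $(Y,s,s')$ in this event, and take $\mu,\mu'$ from Definition 1. Let $e_1'$ be the analogue of $e_1$ for $s'$. Let $O$ be the output law of the given algorithm on $n$ independent batches from $(1-\alpha/2)\bar P^{\otimes T_0}+(\alpha/2)\mu$.

Run that algorithm twice, with fresh randomness, on batches from $(1-\alpha/2)P^{\otimes T_0}+(\alpha/2)\mu$, obtaining $o_1$ and $o_2$. Run it once on batches from $(1-\alpha/2)P'^{\otimes T_0}+(\alpha/2)\mu'$, obtaining $o_3$. By its guarantee and (1), each output is within $\varepsilon$ of its target, except with probability $2\delta$. In particular, $\mathbb P[d(o_1,o_2)>2\varepsilon]\le4\delta$.

The first two runs use at most $K$ samples of $P$, so the law of $(o_1,o_2)$ is within total variation $e_1$ of $O\otimes O$. As $P$ and $P'$ are conditionally independent, the law of $(o_1,o_3)$ is within $e_1+e_1'+\delta$ of $O\otimes O$. Consequently,
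$$\mathbb P[d(o_1,o_3)>2\varepsilon]\le5\delta+2e_1+e_1'.$$
The triangle inequality gives
$$\mathbb P\big[d(\theta^*(P),\theta^*(P'))>4\varepsilon\big]\le9\delta+2e_1+e_1'.$$
Removing the conditioning, the failure probability is at most $11\delta+3\gamma\le12\delta$. ∎

## D Proof of Theorem 4

Let $\mathcal Z=[k]\times\{\pm1\}$. For $x\in\{\pm1\}^k$, let $P_x$ be uniform on $\{(l,x_l):l\in[k]\}$, and put $\hat x=x/\sqrt k$. For a tensor $A$ of order $r$, write $\|A\|=\sup_{\|v\|_2=1}|\langle A,v^{\otimes r}\rangle|$.

**The populations.** Draw $x$ uniformly, and let $A=\lambda\hat x^{\otimes r}+G$. Here $\lambda^2=k/2^{r+1}$, and $G$ has independent standard normal entries. We will fix a suitable value of $A$. The population $\Pi_\pm$ is the law of $P_{\pm x}$ when $x$ follows its posterior given $A$. We need three estimates.

First, since $r$ is odd, $1-y^r\le r(1-y)$ on $[-1,1]$. The increments of $v\mapsto\langle G,v^{\otimes r}\rangle$ on the unit sphere thus have variance at most $r\|v-v'\|_2^2$. The Sudakov–Fernique inequality gives $\mathbb E\|G\|\le\sqrt{rk}$.

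Second, $\langle A,\hat x^{\otimes r}\rangle-\lambda$ is standard normal. Hence $\mathbb E\big|\mathbb E[\langle A,\hat x^{\otimes r}\rangle\mid A]-\lambda\big|\le1$.

Third, we use a second moment bound in the style of Montanari et al. (2015). Fix $S\subset[k]$ with $|S|\le M\le k^{1-2/r}$, and fix $x_S$. For two independent completions $x,x'$ of $x_S$,
$$1+\chi^2\big(\mathrm{law}(A\mid x_S)\,\|\,\mathrm{law}(G)\big)=\mathbb E\exp\big(\lambda^2\langle\hat x,\hat x'\rangle^r\big)\le e^{1/(4k)}\,\mathbb Ee^{k|\xi|^3/4},$$
where $\xi=k^{-1}\sum_{l\notin S}x_lx_l'$. By Hoeffding's inequality,
$$\mathbb Ee^{k|\xi|^3/4}-1\le\int_0^1\tfrac32ky^2e^{-ky^2/4}\,dy=O(k^{-1/2}).$$
All the laws of $A$ given $x_S$ are therefore within total variation $O(k^{-1/4})$ of one another. It follows that $\mathbb E_A\mathrm{TV}(\mathrm{law}(x_S\mid A),\mathrm{law}(x_S))=O(k^{-1/4})$.

Now average over the indices sampled in a batch of size $M$. The batch law under $\Pi_+$ is within expected distance $O(k^{-1/4})$ of the batch law for uniform $x$. The latter law is invariant under $x\mapsto-x$.

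By Markov's inequality applied to the three estimates, for large $k$ we can fix $A$ such that
$$\|A\|\le\lambda+4\sqrt{rk},\qquad\mathbb E[\langle A,\hat x^{\otimes r}\rangle\mid A]\ge\lambda/2,$$
and the batch laws of $\Pi_+$ and $\Pi_-$, for $M=\lfloor k^{1-2/r}\rfloor$, are within total variation $\eta=O(k^{-1/4})$.

**The Byzantine attack.** As in the padding argument, corrupting each user independently with probability at most $\eta$ makes the two batch laws identical. The budget is exceeded with probability at most $\eta/\alpha_r$. On one of the two instances, the success probability is thus at most $1/2+\eta/\alpha_r$, which is less than $0.6$ for large $k$.

**The test under poisoning.** Let $m=\lfloor\sqrt k\rfloor$, and let $w(R)$ be the probability that $m$ samples from $R$ are distinct.

Put $y_z=mR(z)/2$. A Poisson variable with mean $m/2$ is at most $m$ with probability at least $1/2$. Comparing with that many samples gives $w(R)\le2\prod_z(1+y_z)e^{-y_z}$. Moreover,
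$$\sum_z\big(y_z-\log(1+y_z)\big)\ge\sum_z\frac{y_z^2}{2(1+y_z)}\ge\frac{\|y\|_2^2}{2(1+\|y\|_2)}\ge\frac{\|y\|_2-1}2.$$
Hence $w(R)\le4e^{-m\|R\|_2/4}$.

Let $\bar A$ be the symmetrization of $A$. By polarization, its entries are at most $e^r\|A\|$ in absolute value. For a batch of size $m+r$ whose last samples are $(l_1,s_1),\dots,(l_r,s_r)$, define
$$H=\mathbf 1\{\text{the first }m\text{ samples are distinct}\}\ \frac{k^{r/2}}{\|A\|}\,\bar A_{l_1\dots l_r}\,s_1\cdots s_r.$$
Then $|H|\le e^rk^{r/2}$.

Under $R$, the mean of $H$ is $w(R)k^{r/2}\langle A,v^{\otimes r}\rangle/\|A\|$, where $v_l=R(l,+1)-R(l,-1)$. Since $\|v\|_2\le\|R\|_2$, this mean has absolute value at most
$$4\big(\sqrt k\,\|R\|_2\big)^re^{-m\|R\|_2/4}\le C_r$$
for every $R$, where $C_r$ depends only on $r$.

For $R=P_x$, we have $v=x/k$, and $w(P_x)\ge1/2$ does not depend on $x$. An honest user's mean is therefore at least some $c_r>0$ under $\Pi_+$. Since $r$ is odd, it is at most $-c_r$ under $\Pi_-$.

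Choose $\alpha_r=\min\{1/8,\ c_r/(4C_r)\}$, and output the sign of the average of $H$ over all users. Apply Hoeffding's inequality separately to the honest and the poisoned users. With $O_r(k^r\log(1/\delta))$ users, the sign is correct with probability at least $1-\delta$. ∎
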